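# Universal Dynamics of High-Dimensional Safety Filters with One Affine Constraint, Just Beyond Quadratic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a linear plant with one affine constraint, the known spectral test for global stability of a control barrier function (CBF) safety filter amounts to a 90° bound on the phase of a scalar transfer function. This letter examines how far that bound can be raised. We prove that in dimension $n$ it can be raised by $\arctan(1/(8n))$. We then prove that every fixed increase admits arbitrarily complicated attractors once the dimension is large enough. Given any smooth diffeomorphism of a closed manifold, some filter satisfying the relaxed bound has a safe, locally exponentially stable invariant set whose return map approximates that diffeomorphism in $C^1$. The plant is a bank of first-order lags with one input, both modes are Hurwitz, and only the safe half-space is designed. In particular, such filters can have any number of stable limit cycles, or chaotic attractors of arbitrarily high dimension.

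## I. Introduction

Safety filters let a designer treat performance and safety separately. A nominal controller is tuned first, and a quadratic program built from a CBF overrides it when a constraint is at risk [2]. The price is a nonlinear closed loop, which can acquire new equilibria, limit cycles and unbounded trajectories [3].

For a linear plant and one affine constraint, the closed loop switches between a nominal mode $A_0$ and an active mode $\tilde A$. Mestres, Mousavi and Ames [1] proved that the origin is globally exponentially stable (GES) if both modes are Hurwitz and $A_0\tilde A$ has no negative real eigenvalue. This is the condition for a common quadratic Lyapunov function, and it is equivalent to a 90° phase bound [4], [5]. They leave open what happens when two Hurwitz modes violate it.

For planar single-input systems, two Hurwitz modes already suffice [6]. In higher dimensions they do not [7], and a four-state filter of Marchese *et al.*, analyzed in [5], has divergent trajectories. The work [6] reports numerically a stable limit cycle in dimension three, as well as chaos for an unstable nominal loop. Related counterexamples to the Kalman conjecture are surveyed in [8]. These are individual examples, and they do not say which dynamics are possible close to the certified class. The phase limitations of Zames–Falb multipliers [9] do not say so either, because a stable loop need not have a multiplier [10].

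We make three contributions. First, we weaken the hypothesis of [1] by an explicit angle that depends only on the dimension. Second, and mainly, we show that beyond any fixed angle larger than 90°, filters of sufficiently high dimension approximate every smooth diffeomorphism of a closed manifold on a local attractor. Thus 90° is the best dimension-free phase bound, and what lies beyond it includes every structurally stable diffeomorphism, up to topological conjugacy. Third, we derive examples with many limit cycles and with chaos, and bound their dimension from below.

The construction borrows several ideas. Realizing prescribed dynamics on an invariant manifold is a method familiar from parabolic equations [11]. Networks with many nonlinear units approximate arbitrary dynamics [12], and our density argument is a standard one from that field [13]. One nonlinear node with delays can emulate a network by time multiplexing, using externally clocked masks or gains [14], [15]. We also use chirps, as in radar pulse compression [16]. The new difficulties are that the system is autonomous, its only nonlinearity is a fixed rectifier, and its linear part must be almost positive real.

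## II. Background

*Notation:* We write $z_+=\max(z,0)$, $[n]=\{1,\dots,n\}$ and $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$, and $*$ denotes convolution. A closed manifold is smooth, compact and without boundary. A compact invariant set $\mathcal A$ of a flow $\Phi_t$ is *locally exponentially stable* if there are $C,\gamma>0$ such that $\operatorname{dist}(\Phi_t(x),\mathcal A)\le Ce^{-\gamma t}\operatorname{dist}(x,\mathcal A)$ for all $t\ge0$ and all $x$ near $\mathcal A$.

We use the setting of [1]. The plant is $\dot x=Ax+Bu$ with $x\in\mathbb R^n$. The safe set is $\mathcal C=\{x:h(x)\ge0\}$, where $h(x)=c^\top x+d$ has relative degree $r$ and $d>0$. The nominal gain $K$ makes $A_0=A-BK$ Hurwitz. Given slopes $\alpha_j>0$, put $\phi(s)=\prod_{j=1}^r(s+\alpha_j)$, $\alpha=\phi(0)$ and $b=B^\top(A^\top)^{r-1}c$. For a weight $G\succ0$, the filter minimizes $\|u+Kx\|_G^2$ subject to
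$$c^\top\phi(A)x+b^\top u+\alpha d\ge0 .$$
The closed loop is the globally Lipschitz system
$$\dot x=A_0x-v_1w,\qquad w=(-\eta(x))_+,\qquad \eta(x)=v_2^\top x+\alpha d, \tag{1}$$
where $v_1=-BG^{-1}b/(b^\top G^{-1}b)$ and $v_2^\top=c^\top\phi(A)-b^\top K$. We call $w$ the *intervention*. The active mode is $\tilde A=A_0+v_1v_2^\top$. Define
$$R(s)=\frac{\det(sI-\tilde A)}{\det(sI-A_0)}=1-v_2^\top(sI-A_0)^{-1}v_1,\qquad \Theta=\sup_{\omega\in\mathbb R}|\arg R(\mathrm i\omega)|,$$
with $\Theta=\pi$ if $R(\mathrm i\omega)\in(-\infty,0]$ for some $\omega$. The next result is essentially known [4], [5].

**Lemma 1** *(Phase form of the spectral test):* If $\Theta<\pi$, then $\tilde A$ is Hurwitz and the origin is the only equilibrium of (1). Moreover, $\Theta<\pi/2$ if and only if $\tilde A$ is Hurwitz and $A_0\tilde A$ has no negative real eigenvalue.

*Proof:* If $\Theta<\pi$, the Nyquist curve of $R$ does not wind around zero, so $\tilde A$ is Hurwitz and $R(0)>0$. At an equilibrium, $\eta+w=R(0)w+\alpha d>0$. Since $w>0$ would give $\eta+w=0$, we get $w=0$ and $x=0$. The second claim follows from $R(0)>0$ for Hurwitz $\tilde A$, and from the identity
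$$\det(\omega^2I+A_0\tilde A)=|\det(\mathrm i\omega I-A_0)|^2\operatorname{Re}R(\mathrm i\omega),$$
given by the matrix determinant lemma. ∎

Hence [1, Theorem 6] says that $\Theta<\pi/2$ implies GES. We study the following problem.

**Problem 1:** Determine how far the bound on $\Theta$ can be raised, and which dynamics (1) can have when $\Theta$ exceeds $\pi/2$ only slightly.

## III. Stability of the Origin

This section raises the bound in each fixed dimension, using a classical criterion.

**Theorem 2** *(Zames–Falb [17], [18]):* Let $\Gamma(s)$ be real rational, stable and strictly proper. Let $\varphi$ be nondecreasing and 1-Lipschitz, with $\varphi(0)=0$. Suppose that $\mu\in L^1(\mathbb R)$ satisfies $\mu\ge0$, $\|\mu\|_1<1$ and
$$\inf_\omega\operatorname{Re}\big[(1-\hat\mu(\omega))(1-\Gamma(\mathrm i\omega))\big]>0 .$$
Then there is $C$ such that all solutions of $y=\Gamma\varphi(y)+y_0$ on $[0,\infty)$ satisfy $\|y\|_2\le C\|y_0\|_2$.

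**Theorem 3** *(GES beyond 90°):* If $\Theta<\pi/2+\arctan(1/(8n))$, then the origin is GES for (1).

*Proof:* Put $\epsilon=1/(8n)$ and write
$$|\det(\mathrm i\omega I-A_0)|^2R(\mathrm i\omega)=a_0(\omega)+\mathrm i a_1(\omega).$$
The real polynomial $a_0$ is even and monic of degree $2n$, and $a_1$ is odd of lower degree. Let $q_\pm=a_0\pm\epsilon a_1$. By hypothesis, the sets $\{q_+\le0\}$ and $\{q_-\le0\}$ are disjoint.

Let $\mathcal P_m$ be the cone of nonnegative polynomials of degree at most $m$. We claim that $\sigma_+q_++\sigma_-q_-\in\operatorname{Int}\mathcal P_{4n}$ for some $\sigma_\pm\in\mathcal P_{2n}$. Otherwise, some nonzero linear functional $\mathcal L$ is nonnegative on $\mathcal P_{4n}$ and satisfies $\mathcal L(\sigma q_\pm)\le0$ for all $\sigma\in\mathcal P_{2n}$. Every nonzero functional that is nonnegative on $\mathcal P_{4n}$ is a positive combination of evaluations at no more than $2n+1$ nodes in $\mathbb R\cup\{\infty\}$ [19]. Here evaluation at $\infty$ means the coefficient of $\omega^{4n}$.

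One of the two disjoint sets, say $\{q_+\le0\}$, contains at most half of the nodes, and hence at most $n$. Let $\sigma$ be the square of a real polynomial of degree $n$ that vanishes at these nodes and at no others. Then $\mathcal L(\sigma q_+)>0$, a contradiction.

After a small perturbation, $\sigma_\pm\in\operatorname{Int}\mathcal P_{2n}$. Define
$$\sigma(\omega)=\sigma_+(\omega)+\sigma_-(-\omega),\qquad \psi(\omega)=\epsilon\,\frac{\sigma(\omega)-\sigma(-\omega)}{\sigma(\omega)+\sigma(-\omega)} .$$
Adding the inequality $\sigma_+q_++\sigma_-q_->0$ at $\omega$ and at $-\omega$ gives $a_0+\psi a_1>0$. The function $\psi$ is odd and strictly proper, and $\sup|\psi|<\epsilon$. Thus $\mathrm i\psi=\hat\nu$ for a real odd $\nu\in L^1$.

The restriction of $\nu$ to $t>0$ is the impulse response of a stable system of order at most $n$, whose Hankel singular values are at most $\sup|\psi|$. The $L^1$ norm of such an impulse response is at most twice the sum of these values [20]. Hence $\|\nu\|_1\le4n\sup|\psi|<1/2$.

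By contraction, the equation $m=\nu-\nu*|m|$ has an odd solution $m\in L^1$, and $\|m\|_1\le\|\nu\|_1/(1-\|\nu\|_1)<1$. The function $\mu=|m|+m$ is nonnegative, has $\|\mu\|_1=\|m\|_1$, and satisfies
$$1-\hat\mu=\big(1-\widehat{|m|}\big)(1-\mathrm i\psi).$$
The first factor is real and positive. Therefore $\operatorname{Re}[(1-\hat\mu)R]$ is positive, and it tends to one at infinity.

Apply Theorem 2 with $\Gamma=1-R$, $y=-v_2^\top x$ and $\varphi(y)=(y-\alpha d)_+$. Since $A_0$ is Hurwitz, we obtain $\int_0^\infty|x|^2\le C|x(0)|^2$ along all trajectories. So $W(t)=\int_t^\infty|x|^2$ satisfies $W\le-C\dot W$ and decays exponentially. Finally, if $L_0$ is a Lipschitz constant of (1), then $|x(t)|^2\le2L_0W(t)$. ∎

## IV. Universal Dynamics

From now on, we consider the single-input filter
$$A=-\operatorname{diag}(1,\dots,n),\quad B=(1,\dots,1)^\top,\quad K=0,\quad d=\alpha_1=G=1, \tag{2}$$
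with $c^\top B=1$, so that $r=1$. Only $c$ is left to choose. With $g_j=(j-1)c_j$, system (1) becomes
$$\dot x=Ax+Bw,\qquad w=(y-1)_+,\qquad y=\textstyle\sum_{j=2}^n g_jx_j. \tag{3}$$
The impulse response from $w$ to $y$ is $g(t)=\sum_{j=2}^ng_je^{-jt}$ for $t\ge0$, and $R(\mathrm i\omega)=1-\hat g(\omega)$. The coefficients $g_j$ are arbitrary, because $c_1$ can be used to enforce $c^\top B=1$.

Our main result is the following.

**Theorem 4** *(Universal dynamics):* Let $F$ be a smooth diffeomorphism of a closed manifold $\mathcal M$, let $\mathcal U$ be a $C^1$ neighborhood of $F$, and let $\delta\in(0,\pi/2)$. For every sufficiently large $n$ there is $c\in\mathbb R^n$, with $c^\top B=1$, such that the filter (2) has the following properties.

1. $\Theta<\pi/2+\delta$. In particular, $\tilde A$ is Hurwitz and the origin is the only equilibrium.
2. There are a $C^1$ embedding $\iota:\mathcal M\to\mathbb R^n$, a diffeomorphism $\tilde F\in\mathcal U$ and a continuous function $t_*>0$ on $\mathcal M$ such that the trajectory from $\iota(a)$ first returns to $\iota(\mathcal M)$ at time $t_*(a)$, at the point $\iota(\tilde F(a))$.
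3. The union $\mathcal A$ of these trajectories is compact, invariant, locally exponentially stable and contained in $\operatorname{Int}(\mathcal C)$.

On $\mathcal A$, the intervention will consist of bursts of pulses separated by long silences. We first design a two-layer network of pulses that iterates $F$. We then implement all its connections with one convolution kernel, and modify that kernel to meet the phase bound. Finally, we show that the dynamics survive the modification.

### A. Pulse Networks

Embed $\mathcal M$ in the cube $(1/4,1/2)^k$, with $k\ge3$. A point $a\in\mathcal M$ is represented by the $k$ pulses $(a_j^2-t^2)_+$. For general pulses $w^1,\dots,w^k\ge0$ with $\int w^1>0$, define the centroid $\tau$ and the *readout* $p=(p_0,\dots,p_k)$ by
$$p_j=\int w^j\ \ (j\in[k]),\qquad \tau=\frac1{p_1}\int t\,w^1,\qquad p_0=\int(t-\tau)^2w^1 .$$
The pulses representing $a$ have $p_j=\frac43a_j^3$ and $p_0=\frac4{15}a_1^5$. This embeds $\mathcal M$ in $\mathbb R^{k+1}$, and we identify $\mathcal M$ with its image. Fix a compact tubular neighborhood $\mathcal T$ with nearest-point projection $\Pi$, small enough that $p_j>0$ and $0<p_0<p_1/10$ on it.

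A *network* has a layer of $k$ *code* units and a layer of more than $k$ *hidden* units. Each ordered pair $(i,j)$ of units in opposite layers has a polynomial $q_{ij}$ of degree at most two. When the units $j$ of one layer carry pulses $w^j$, a unit $i$ of the other layer receives the input
$$y_i=\textstyle\sum_jq_{ij}*w^j \tag{4}$$
and then carries $(y_i-1)_+$. In one *cycle*, the code pulses are translated by $-\tau$, they produce hidden pulses, and these produce new code pulses.

**Lemma 5** *(Approximation by a network):* For each $\epsilon>0$ there is a network with the following properties. If a cycle starts from code pulses with readout $p\in\mathcal T$, then every input in that cycle has the form $1+H-\beta t^2$, where $H$ and $\beta$ are smooth functions of $p$ alone and $0<H<\beta/4$. The readout $\Psi(p)$ of the new code pulses satisfies $\|\Psi-F\circ\Pi\|_{C^1(\mathcal T)}<\epsilon$.

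*Proof:* Consider the linear forms $\ell(p)=\sum_{j=1}^k\ell_jp_j-\ell_0p_0$ that satisfy
$$\ell_0>0,\qquad 0<\ell(p)-1<\ell_0p_1/4\quad\text{on }\mathcal T .$$
They form an open set $\mathcal O$, which contains all large multiples of $p_1/5-p_0$. A hidden unit $i$ of type $\ell\in\mathcal O$ has $q_{i1}(t)=\ell_1-\ell_0t^2$ and $q_{ij}=\ell_j$ for $j\ge2$. It receives $\ell(p)-\ell_0p_1t^2$, so its pulse is even and has mass
$$m_\ell(p)=\tfrac43(\ell_0p_1)^{-1/2}(\ell(p)-1)^{3/2}.$$

Linear combinations of the $m_\ell$ approximate every smooth function in $C^1(\mathcal T)$. Indeed, the closed span of the functions $(\ell(p)-1)^{3/2}$, $\ell\in\mathcal O$, contains all their partial derivatives with respect to $\ell$ at a fixed $\ell$. Up to nonzero constants, these are $(\ell(p)-1)^{3/2}$ times the monomials in $z=p/(\ell(p)-1)$. The map $p\mapsto z$ is a smooth involution of $\{p:\ell(p)>1\}$, and polynomials in $z$ are $C^1$-dense.

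Let $m_j(p)$ and $m_j'(p)$ be the mass and second moment of the pulse of hidden unit $j$. For a code unit $i$, take $q_{ij}(t)=\gamma_{ij}-\beta_jt^2$. Its input is $1+H_i-\beta t^2$, where
$$\beta=\textstyle\sum_j\beta_jm_j,\qquad H_i=\sum_j\gamma_{ij}m_j-\sum_j\beta_jm'_j-1 .$$
First choose hidden units and coefficients $\beta_j$ so that $\beta$ is $C^1$-close to $1$. Then add units with $\beta_j=0$, and choose the $\gamma_{ij}$ so that $H_i$ is $C^1$-close to $a_i^2$, where $a$ is the point of the cube corresponding to $F(\Pi(p))$. The new readout is a smooth function of $(H_1,\dots,H_k,\beta)$, so the conclusions follow. Units with zero outgoing coefficients can be added to make the hidden layer larger than the code layer. ∎

### B. Routing by a Single Kernel

Number all units from $1$ to $N$, with the code units first. Give unit $i$ the *slot* $s_i=4^{i+1}$ and the *core* $J_i=[s_i-1,s_i+1]$. A sum of two or three slots determines its summands, by expansion in base four. A *burst* of one layer is a nonnegative integrable function $w$ supported on the cores of that layer. Its pulses are the restrictions of $w(s_j+\cdot)$ to $[-1,1]$.

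**Lemma 6** *(Routing):* Given a network and $0<m_-<m_+$, there is a real $\kappa\in C_c^\infty(\mathbb R)$ with the following properties. Let $w$ be a burst of either layer, all of whose pulses have mass in $[m_-,m_+]$.

1. For each unit $i$ of the other layer, $(\kappa*w)(s_i+t)\le y_i(t)$ for $|t|\le4$, with equality for $|t|\le1$. Here $y_i$ is given by (4).
2. At all points farther than $4$ from the slots of the other layer, $\kappa*w\le0$.

*Proof:* Call the numbers $s_i-s_j$, with $i,j$ in opposite layers, *taps*. They are distinct multiples of $16$. Let $Q$ bound all $|q_{ij}|$ on $[-5,5]$, and put $Q'=QNm_+/m_-$. Choose $\kappa$ so that:

- $\kappa(s_i-s_j+t)=q_{ij}(t)$ for $|t|\le2$;
- $-Q'\le\kappa(s_i-s_j+t)\le q_{ij}(t)$ for $2\le|t|\le3$;
- $\kappa=-Q'$ on the rest of $[-4s_N,4s_N]$, and $\kappa\le0$ outside this interval.

Then $\kappa\le Q$ everywhere, and $\kappa(s_i-s_j+t)\le q_{ij}(t)$ for $|t|\le5$. This proves 1).

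Let $t$ be a point as in 2). If $|t|>2s_N+4$, only nonpositive values of $\kappa$ contribute to $(\kappa*w)(t)$. Otherwise, it suffices to find a unit $j$ of the source layer such that $t-s_j$ is farther than $4$ from every tap. Indeed, its pulse then contributes at most $-Q'm_-$, and all the others together contribute at most $QNm_+$.

Suppose there is no such unit, and take distinct source units $j_1,j_2,j_3$. Each $t-s_{j_l}$ is within $4$ of a tap $s_{a_l}-s_{b_l}$. We have $b_l\ne j_l$, since otherwise $t$ would be within $4$ of a slot of the other layer. The three numbers $s_{j_l}+s_{a_l}-s_{b_l}$ are multiples of $16$ within $4$ of $t$, so they coincide. Hence
$$\{j_1,a_1,b_l\}=\{j_l,a_l,b_1\}\quad\text{as multisets, for } l=2,3 .$$
Since $j_l\notin\{j_1,b_l\}$, this forces $j_2=a_1=j_3$, a contradiction. ∎

### C. Meeting the Phase Bound

The delayed kernel $\kappa(\cdot-T)$ may grossly violate the phase bound. We repair it by adding chirps, which are large in frequency but uniformly small in time.

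**Lemma 7** *(Phase correction):* Let $\kappa\in C_c^\infty(\mathbb R)$ be real, $\delta\in(0,\pi/2)$ and $\Lambda,\epsilon>0$. For every sufficiently large $T$ there is a real function $g\in C^3(\mathbb R)$, zero for $t\le0$ and equal to a finite sum $\sum_{j\ge2}g_je^{-jt}$ for $t\ge0$, such that:

1. the values of $1-\hat g$ lie in a compact subset of $\Sigma=\{z\ne0:|\arg z|<\pi/2+\delta\}$;
2. the difference $f=g-\kappa(\cdot-T)$ vanishes for $t\le0$, and $|f^{(l)}(t)|\le\epsilon e^{-\Lambda t/T}$ for $t\ge0$ and $0\le l\le3$.

*Proof:* The function $(1+\varrho z)/(1-\varrho z)$ has positive real part on the closed unit disc for $0<\varrho<1$. Its mean modulus on the unit circle tends to infinity as $\varrho\to1$. A Taylor truncation therefore gives a real polynomial $U$, with $U(0)=1$ and $\operatorname{Re}U>0$ on the closed disc, whose mean modulus on the circle satisfies
$$\bar U\ge4\|\hat\kappa\|_\infty/\sin\delta .$$
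A Fejér mean of $|U|/\bar U$ gives a real Laurent polynomial $V$ with constant term $1$ and $|V|\le2|U|/\bar U$ on the circle. Let $m$ bound the degrees of $U$ and $V$, and let $u_0>0$ be the minimum of $|U|$ on the closed disc.

Choose an even $\chi\in C_c^\infty(\mathbb R;[0,1])$ that equals one wherever $|\hat\kappa|\max|V|\ge\frac12u_0\sin\delta$. Let $\vartheta(\omega)=(\omega+c_0\omega^3)/(4m)$, with $c_0>0$ so small that $\vartheta'\le1/(2m)$ on $\operatorname{supp}\chi$. With $z=e^{-\mathrm iT\vartheta(\omega)}$, define
$$R_0(\omega)=U(\chi z)-\hat\kappa(\omega)e^{-\mathrm i\omega T}\big(1-\chi+\chi V(z)\big). \tag{5}$$
The second term has modulus at most $\frac12|U(\chi z)|\sin\delta$. Where $\chi=1$ this follows from the choice of $U$ and $V$, and elsewhere from the choice of $\chi$. A point $\zeta$ of the right half-plane is at distance at least $|\zeta|\sin\delta$ from $\mathbb C\setminus\Sigma$. Hence $R_0$ stays at distance at least $\frac12u_0\sin\delta$ from $\mathbb C\setminus\Sigma$.

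Expanding (5) gives $R_0=1-\hat\kappa e^{-\mathrm i\omega T}-\hat f_0$ with $f_0$ real. Here $\hat f_0$ is a finite sum of terms $a(\omega)e^{-\mathrm iT\psi(\omega)}$. The amplitudes $a$ are smooth, supported in $\operatorname{supp}\chi$ and independent of $T$. The phases are
$$\psi=l\vartheta\ \ (1\le l\le m)\qquad\text{or}\qquad\psi=\omega+l\vartheta\ \ (1\le|l|\le m).$$
In each case $\psi'''$ is a nonzero constant, and $1/(4m)\le\psi'\le3/2$ on $\operatorname{supp}\chi$.

Van der Corput's lemma [21, Ch. VIII] bounds an oscillatory integral with fixed smooth, compactly supported amplitude by $O(T^{-1/3})$ when the third derivative of its phase is at least a constant times $T$ in modulus. Thus $\|f_0\|_{C^3(\mathbb R)}=O(T^{-1/3})$. Outside $[T/(6m),7T/4]$, the quantity $|t-T\psi'|$ is at least a constant times $T+|t|$. Two integrations by parts then give $f_0(t)=O((T+|t|)^{-2})$.

Multiply $f_0$ by $\varsigma(t/T)$, where $\varsigma\in C_c^\infty((0,2))$ equals one on $[1/(6m),7/4]$. The product $f_1$ is supported in $(0,2T)$ and satisfies $\|f_1\|_{C^3}=O(T^{-1/3})$ and $\|f_1-f_0\|_1=O(1/T)$. For large $T\ge\Lambda$, the kernel $g^0=\kappa(\cdot-T)+f_1$ therefore lies in $C_c^\infty((0,\infty))$ and satisfies 1) and 2), with $\epsilon/2$ in place of $\epsilon$.

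Finally, write $g^0(t)=\xi^2(1-\xi)^4Z(\xi)$ with $\xi=e^{-t}$ and $Z\in C^\infty([0,1])$. Replace $Z$ by a polynomial close to it in $C^3$. The resulting $g$ has the required form and vanishes to fourth order at $t=0$. The difference $g-g^0$ and its first three derivatives are bounded by an arbitrarily small multiple of $e^{-2t}$. Both 1) and 2) are preserved. ∎

**Remark 1:** This is the step that needs $\delta>0$. For $\delta=0$, the room available around $U$ is $\operatorname{Re}U$, whose mean is always one. For $\delta>0$ it is at least $|U|\sin\delta$, whose mean can be arbitrarily large.

### D. Persistence of the Dynamics

We use the persistence theorem for normally attracting invariant manifolds in the following special case. See [22] for diffeomorphisms and [23] for maps of Banach spaces.

**Lemma 8** *(Persistence [22], [23]):* Let $X$ be a Banach space and let $S$ be a linear operator on $X$ with $\|S\|<\min\{1,1/\max_{\mathcal M}\|DF^{-1}\|\}$. On $D=\operatorname{Int}(\mathcal T)\times\{\mathbf w\in X:\|\mathbf w\|<1\}$, put
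$$P_*(p,\mathbf w)=(F(\Pi(p)),S\mathbf w).$$
There is $\epsilon_1>0$ such that every $C^1$ map $P$ with $\|P-P_*\|_{C^1(D)}<\epsilon_1$ maps $D$ into itself and has the following properties. There are $\tilde F\in\mathcal U$ and a $C^1$ map $\gamma=(\gamma_1,\gamma_2):\mathcal M\to D$, with $\gamma_1$ an embedding, such that $P\circ\gamma=\gamma\circ\tilde F$. Moreover, there are $C>0$ and $\lambda_0<1$ such that
$$\operatorname{dist}(P^j(z),\gamma(\mathcal M))\le C\lambda_0^j\operatorname{dist}(z,\gamma(\mathcal M))$$
for all $j\ge0$ and all $z$ near $\gamma(\mathcal M)$.

*Proof of Theorem 4:*

**Step 1: Choice of constants.** Fix $\rho\in(0,1)$ with $\rho^2\max\|DF^{-1}\|<1$, and $\Lambda>0$ with $e^{-\Lambda/2}<\rho^2$. Let $J$ be the union of all cores. We will use the space $X$ of *histories* $\mathbf w=(w_0,w_1,\dots)$, $w_j\in L^1(J)$, with
$$\|\mathbf w\|=\lambda\sup_j\rho^j\|w_j\|_1,\qquad S\mathbf w=(0,0,w_0,w_1,\dots).$$
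Then $\|S\|=\rho^2$. Up to isometry, the pair $(X,S)$ depends on neither $J$ nor $\lambda>0$. We may therefore fix $\epsilon_1$ in Lemma 8 before choosing the network.

Take the network of Lemma 5 with accuracy $\epsilon_1/3$. Let $\bar w'(p)$ and $\bar w''(p)$ be the hidden and code bursts produced in a cycle that starts from readout $p$. Choose $[m_-,m_+]$ to contain all their pulse masses, for $p\in\mathcal T$, in its interior. Take $\kappa$ from Lemma 6. Choose $L$ so that $J$, and the support of $\kappa*w$ for every $w\in L^1(J)$, lie in $(-L+1,L-1)$.

The bursts $\bar w',\bar w''$ are $C^1$ functions of $p$ with values in $L^1(J)$. Choose $\lambda$ so small that
$$P_0(p,\mathbf w)=\big(\Psi(p),(\bar w''(p),\bar w'(p),w_0,w_1,\dots)\big)$$
is within $2\epsilon_1/3$ of $P_*$ in $C^1(D)$.

Last, take $T\ge\max(5L,\Lambda)$, $g$ and $f$ from Lemma 7, for a small $\epsilon$. Padding with zero coefficients, $g$ defines a system (3) in every sufficiently large dimension, and item 1 of the theorem holds. All constants in $O(\epsilon)$ below are independent of $T$, $g$ and $n$.

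**Step 2: A map on histories.** Extend the centroid to a function $\tau:L^1(J)\to[-1/4,1/4]$ as follows. It is a smooth, compactly supported function of $\int_{J_1}w$ and $\int_{J_1}(t-s_1)w$. It equals their quotient when the first lies in $[m_-,m_+]$ and the quotient has modulus at most $1/8$. It vanishes when the first is zero, and in particular on hidden bursts.

A history represents the past signal
$$W_{\mathbf w}(t)=\textstyle\sum_{j\ge0}w_j(t-t_j),\qquad t_0=0,\quad t_j=t_{j-1}-T-\tau(w_j).$$
Its effect on the next burst through $f$ is
$$E(\mathbf w)=(f*W_{\mathbf w})(T+\tau(w_0)+\cdot)\in C^1(J).$$
In the $j$th term of this sum, the argument of $f$ is at least $(j+1)T/2$. On the unit ball of $X$, both $\|w_j\|_1$ and the derivative of $t_j$ with respect to $\mathbf w$ are $O(\rho^{-j})$. By Lemma 7, the $j$th term is a $C^1$ map into $C^1(J)$, of $C^1$ norm $O(\epsilon e^{-\Lambda j/2}\rho^{-2j})$. Summing over $j$, we find that $E$ is $C^1$, with $C^1$ norm $O(\epsilon)$.

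Let $J'$ be the union of the cores of one layer. For $y\in C^1(J')$, let $\mathcal N_f(y)$ be the solution $w\in L^1(J')$ of
$$w=(y+f*w-1)_+\quad\text{on }J'.$$
It exists and is unique by contraction. The parabolas of Lemma 5 form a compact family and cross the level $1$ transversally. So, uniformly for $y$ that are $C^1$-close to them, the set $\{|y-1|\le\xi\}$ has measure $O(\xi)$. It follows that $\mathcal N_0$ is differentiable there, and that its derivative, which is multiplication by the indicator of $\{y>1\}$, is Lipschitz in $y$. The operator $w\mapsto f*w$ from $L^1(J')$ to $C^1(J')$ has norm $O(\epsilon)$. By the implicit function theorem, $\mathcal N_f$ is $C^1$ and is $O(\epsilon)$-close to $\mathcal N_0$ in $C^1$ near these parabolas.

Let $Y'(p)$ denote the hidden inputs of Lemma 5, placed on the hidden cores. Let $Y''w$ denote the code inputs (4) produced by $w$, placed on the code cores; $Y''$ is bounded and linear. For $(p,\mathbf w)\in D$, define
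$$w'=\mathcal N_f\big(Y'(p)+E(\mathbf w)\big),\qquad w''=\mathcal N_f\big(Y''w'+E(w',w_0,w_1,\dots)\big), \tag{6}$$
$$P(p,\mathbf w)=(p^+,\mathbf w^+),\qquad \mathbf w^+=(w'',w',w_0,w_1,\dots),$$
where $p^+$ is the readout of $w''$. For $f=0$ this map is $P_0$. The preceding estimates give $\|P-P_0\|_{C^1(D)}=O(\epsilon)$. For small $\epsilon$, Lemma 8 thus provides $\gamma$ and $\tilde F$.

For small $\epsilon$, each pulse of $w'$ and $w''$ is also positive on a single interval within $1/2$ of its slot, and has mass in $[m_-,m_+]$. The centroid of the first pulse of $w''$ is within $1/8$ of its slot.

**Step 3: The map describes the filter.** Call $(p,\mathbf w)\in D$ *admissible* if $p$ and $w_0$ are the first two entries of a point of $P(D)$. The remaining entries are unrestricted. All points of $P(D)$, and hence of $\gamma(\mathcal M)$, are admissible. Put
$$\Xi(\mathbf w)=\int_{-\infty}^Le^{A(L-t)}B\,W_{\mathbf w}(t)\,dt\in\mathbb R^n .$$
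Since $\|e^{At}\|\le e^{-t}$ and $T\ge\Lambda$, the estimates used for $E$ show that $\Xi$ is $C^1$ and Lipschitz on the unit ball. We claim that, for admissible $(p,\mathbf w)$, the flow of (3) satisfies
$$\Phi_{t_*}(\Xi(\mathbf w))=\Xi(\mathbf w^+),\qquad t_*=2T+\tau(w_0). \tag{7}$$

To see this, drive $\dot x=Ax+Bw$ by
$$W(t)=W_{\mathbf w^+}(t-t_*)=W_{\mathbf w}(t)+w'(t-T-\tau(w_0))+w''(t-t_*).$$
The resulting state is $\Xi(\mathbf w)$ at time $L$ and $\Xi(\mathbf w^+)$ at time $L+t_*$. By uniqueness of solutions, it suffices to check that $W=(y-1)_+$ on $[L,L+t_*]$, where
$$y=g*W=\kappa(\cdot-T)*W+f*W .$$
The term $f*W$ is $O(\epsilon)$ throughout this interval. By the choice of $L$ and $T$, only $w_0$ and $w'$ contribute to the first term, and their contributions have disjoint supports. Lemma 6 applies to the recentered burst $w_0(\cdot+\tau(w_0))$ and to $w'$.

On the translated cores that carry $w'$ and $w''$, Lemma 6 turns $W=(y-1)_+$ into the two equations (6). At every other time, it bounds the first term by zero or by a value $y_i(t)$ with $1\le|t|\le4$. By Lemma 5 and compactness, these values stay below $1$ by a fixed margin. Hence $y<1$ and $W=0$ at those times, which proves (7).

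**Step 4: The return map.** Let $\iota=\Xi\circ\gamma_2$. By (7),
$$\Phi_{t_*(a)}(\iota(a))=\iota(\tilde F(a)),$$
with $t_*$ continuous. Thus $\mathcal A$ is compact and invariant.

For $x$ near $\iota(\mathcal M)$, let $\mathcal R(x)$ be the readout of the intervention generated from $x$ on the code cores translated by $2T-L$. The map $\mathcal R$ is locally Lipschitz. Readouts are invariant under translation, and the pulses of $w''$ remain in their cores after a translation by at most $1/4$. Hence $\mathcal R\circ\iota=\gamma_1\circ\tilde F$, which is an embedding. It follows that the $C^1$ map $\iota$ is an injective immersion, and so an embedding.

Suppose that $\Phi_s(\iota(a))=\iota(a')$ with $s\ge0$. Bursts last less than $2L$ and are separated by more than $2L$, and code bursts are the ones with exactly $k$ pulses. So the first code burst generated from $\iota(a')$ is the $j$th one generated from $\iota(a)$, for some $j\ge1$. Comparing readouts gives $a'=\tilde F^{j-1}(a)$. Comparing the times at which this burst occurs then gives $s=\sum_{l=0}^{j-2}t_*(\tilde F^l(a))$. There are thus no other returns, and item 2 follows.

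**Step 5: Stability and safety.** Let $x$ be close to $\iota(a)$. The pair $(A,B)$ is controllable. We can therefore add to the entry $w_1$ of $\gamma_2(a)$ a function supported on one hidden core, with $L^1$ norm at most a constant times $|x-\iota(a)|$, so that the new history $\mathbf w$ has $\Xi(\mathbf w)=x$. This changes none of the times $t_j$, and $(\gamma_1(a),\mathbf w)$ is admissible.

By (7), Lemma 8 and the Lipschitz continuity of $\Xi$, the distance from the trajectory of $x$ to $\iota(\mathcal M)$ after $j$ cycles is at most a constant times $\lambda_0^j|x-\iota(a)|$. Cycles have bounded duration, the vector field is Lipschitz, and each point of $\mathcal A$ reaches $\iota(\mathcal M)$ within one cycle. Hence $\mathcal A$ is locally exponentially stable.

Finally, $\dot h+h=\eta_+$ along (3). Trajectories in $\mathcal A$ are bounded in backward time, and have $\eta=1-y>0$ between bursts. Therefore
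$$h(x(t))=\int_{-\infty}^te^{s-t}\,\eta(x(s))_+\,ds>0 .$$
This proves item 3. ∎

**Remark 2:** Every controllable single-input pair is equivalent to the pair in (2) under state feedback and a change of coordinates. Theorem 4 therefore holds for every such plant of sufficiently large dimension, with a suitable stabilizing gain $K$ and a suitable half-space.

## V. Examples

Structural stability turns the approximation in Theorem 4 into exact statements.

**Corollary 9** *(Limit cycles and chaos):* Fix $\delta\in(0,\pi/2)$. Each of the following occurs inside the safe set of some filter (2) with $\Theta<\pi/2+\delta$.

1. At least $m$ asymptotically stable limit cycles, for any given $m$.
2. A locally exponentially stable invariant set whose return map is topologically conjugate to any given smooth, $C^1$-structurally stable diffeomorphism of a closed manifold.
3. A topologically transitive attractor of arbitrarily high dimension with positive topological entropy.

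Any filter (1) with $\Theta<\pi/2+\delta$ and one of these properties has $n>1/(8\tan\delta)$.

*Proof:* For 1), take $F(a)=a-\sin(ma)/(2m)$ on the circle. Its $m$ hyperbolic sinks persist for $\tilde F$. By item 2 of Theorem 4, the flow on $\mathcal A$ is a suspension of $\tilde F$, so these sinks give $m$ cycles that are asymptotically stable within $\mathcal A$. A compact invariant set that is asymptotically stable within a compact asymptotically stable set is itself asymptotically stable [24].

For 2), choose $\mathcal U$ to consist of diffeomorphisms conjugate to $F$. For 3), apply 2) to a hyperbolic automorphism of a torus, which is structurally stable, topologically transitive and of positive entropy [25]. In all three cases the origin is not GES, so the bound on $n$ follows from Theorem 3. ∎

## VI. Conclusions

The 90° phase bound behind the stability test of [1] can be raised by $\arctan(1/(8n))$ in dimension $n$, but by no positive amount that is independent of $n$. Beyond any such amount, one affine constraint on a stable single-input plant of sufficiently high dimension can produce local attractors that approximate arbitrary smooth diffeomorphisms of closed manifolds.

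The construction is an existence proof. We have not estimated the dimension it needs, the conditioning of $c$ or the size of the basin of attraction. We also do not claim that the rate $1/n$ in Theorem 3 is optimal.

## References

[1] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[3] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[4] R. N. Shorten and K. S. Narendra, "On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form," *IEEE Trans. Automat. Control*, vol. 48, 2003.

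[5] F. Lawan, J. Carrasco, and L. Su, "Safe stabilising full-order affine control barrier functions for linear systems (extended)," arXiv:2609.12990, 2026.

[6] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[7] V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

[8] G. A. Leonov and N. V. Kuznetsov, "Hidden attractors in dynamical systems," *Int. J. Bifurcation Chaos*, vol. 23, 2013.

[9] S. Wang, J. Carrasco, and W. P. Heath, "Phase limitations of Zames–Falb multipliers," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[10] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599, 2026.

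[11] P. Poláčik, "High-dimensional ω-limit sets and chaos in scalar parabolic equations," *J. Differential Equations*, vol. 119, 1995.

[12] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, 1993.

[13] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[14] L. Appeltant *et al.*, "Information processing using a single dynamical node as complex system," *Nature Commun.*, vol. 2, 2011.

[15] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk, "Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops," *Nature Commun.*, vol. 12, 2021.

[16] J. R. Klauder, A. C. Price, S. Darlington, and W. J. Albersheim, "The theory and design of chirp radars," *Bell Syst. Tech. J.*, vol. 39, 1960.

[17] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

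[18] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[19] B. Reznick, "Sums of even powers of real linear forms," *Mem. Amer. Math. Soc.*, vol. 96, 1992.

[20] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[21] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.

[22] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.

[23] P. W. Bates, K. Lu, and C. Zeng, "Existence and persistence of invariant manifolds for semiflows in Banach space," *Mem. Amer. Math. Soc.*, vol. 135, 1998; and "Approximately invariant manifolds and global dynamics of spike states," *Invent. Math.*, vol. 174, 2008.

[24] P. Seibert and J. S. Florio, "On the reduction to a subspace of stability properties of systems in metric spaces," *Ann. Mat. Pura Appl.*, vol. 169, 1995.

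[25] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.
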